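# The number of sampling stages needed to reach a given probability of discovering new species

Claude

*Autonomous unpublished manuscript*

## Summary

A basic sample of size $n$ has been drawn from a population of species. Sampling is to continue in batches until the probability of discovering a new species is within a fixed relative tolerance of a threshold $\tau$. We determine how many batches are needed if this is to be guaranteed for every population. Suppose that, for a fixed $a>0$, we have $n^{a-1}\le\tau\le1/4$ and the required sample size is at most $N$, where $N\ge n^{1+a}$. Let $n\to\infty$, with the permitted failure probability tending to zero but not smaller than $1/n$. The minimax expected number of batches is then asymptotic to $\log(N/n)/(2\log\log N)$, and it is attained by a linear programming design that does not know $N$. When $\tau=n^{-\gamma}$ and $1-\sigma<\gamma<1$, the same lower bound holds under every Gibbs-type prior of index $\sigma\in(0,1)$, although one batch suffices if the prior is trusted. The design is also nearly optimal at each individual population. It uses at most a constant multiple of the expected number of batches of any design with half the tolerance, plus a term that is bounded for fixed $\tau$.

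*Some key words:* Gauss quadrature; Gibbs-type prior; Multistage design; Probability of discovering a new species; Sample size determination; Species sampling.

## 1. Introduction

Sequencing runs and field expeditions deliver observations in batches, and each batch has a substantial fixed cost. An investigator who holds a basic sample of size $n$ therefore faces two questions: (a) what the probability of discovering a new species will be after $m$ further draws; (b) how to schedule the batches so that sampling ends when this probability reaches a threshold $\tau$.

Question (a) goes back to Good (1953), Good & Toulmin (1956) and Efron & Thisted (1976). For the closely related number of new species, Orlitsky et al. (2016) showed that prediction without assumptions is possible for $m$ up to order $n\log n$, and no further. Sharper rates are given by Polyanskiy & Wu (2019), Eriksson (2026) and Han et al. (2026). Longer extrapolation needs a model. Lijoi et al. (2007) obtained a Bayes estimator for every $m$ under Gibbs-type priors, and Favaro & Naulet (2023) treated populations with power-law tails.

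Question (b) is the reason Lijoi et al. (2007) give for studying (a): their estimated curve is to be cut at the level $\tau$ to give the size of the next sample. Other model-based calculations of this kind are due to Zhang & Stern (2009) and Chao et al. (2009). At the opposite extreme are the sequential stopping rules of Rasmussen & Starr (1979), Christen & Nakamura (2003) and Colombi et al. (2026). In classical estimation problems two or three stages can replace sequential sampling (Stein, 1945; Hall, 1981); see also Bartroff (2006). To our knowledge, the number of stages needed in species sampling has not been determined.

Our setting is as follows. A population $P$ is a finite or countable family of positive proportions $p_i$ summing to one, from which $X_1,X_2,\ldots$ are drawn independently. The discovery probability after $t$ draws and the required sample size are
$$
D_t=\sum_i p_i\,\mathbb I(i\notin\{X_1,\ldots,X_t\}),\qquad N(P)=\min\{t:E_P(D_t)\le\tau\}.
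$$
Let $\tau$ be at least $n^{a-1}$ and at most $1/4$, and let $N\ge n^{1+a}$. We show that the minimax number of stages over $N(P)\le N$ is asymptotically $\log(N/n)/(2\log\log N)$, as the failure probability tends to zero no faster than $1/n$. On average an optimal stage thus multiplies the sample size by about $(\log N)^2$, the square of the factor over which the curve can be estimated. We also give the exact first-order trade-off with oversampling, a matching lower bound under Gibbs-type priors for polynomially small $\tau$, and an optimality property at every single population.

Several tools are borrowed. Bounds on the discovery curve from moment problems and linear programmes are due to Harris (1959) and Efron & Thisted (1976). The analytic continuation argument is that of Polyanskiy & Wu (2019) and Eriksson (2026). Our lower bounds use moment matching, as in Wu & Yang (2019), and Poisson approximation of rare species, as in Valiant (2011). The count of stages resembles Radzik's (1992) analysis of Newton's method.

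Section 2 describes the designs, §3 states the results and §4 illustrates them. Proofs are in the Appendix.

## 2. Multistage designs

A design produces sample sizes $n=t_0<t_1<\cdots<t_R=T$. After $t_i$ draws it either stops or names $t_{i+1}$. Its decision may use auxiliary randomization and the partition of the draws into species, but not the names of the species. We call $R$ the number of stages.

Let $A\ge1$ be an integer. A design is *$(\varepsilon,\delta,A)$-valid* if, for every population, with probability at least $1-\delta$,
$$
D_T\le(1+\varepsilon)\tau\quad\text{and}\quad\text{either } T\le An \text{ or } D_{\lceil T/A\rceil}\ge(1-\varepsilon)\tau. \tag{1}
$$
The first condition says that the target is reached, and the second that the design oversamples by at most the factor $A$. For $A=1$, the final discovery probability must lie in $[(1-\varepsilon)\tau,(1+\varepsilon)\tau]$, unless the basic sample already suffices.

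Throughout, $a\in(0,1)$ and $\varepsilon\in(0,1/2]$ are fixed, and
$$
n^{a-1}\le\tau\le1/4,\qquad \delta\le1/4. \tag{2}
$$
The lower limit on $\tau$ ensures that a probability of order $\tau$ can be estimated from the basic sample. The quantities $\tau,\delta,A,N$ may vary with $n$. Unless stated otherwise, $o(1)$ terms tend to zero as $n\to\infty$ uniformly in these quantities and in $P$, and $c,C>0$ depend only on $a$ and $\varepsilon$.

Write $\pi_j(\xi)=e^{-\xi}\xi^j/j!$, and let $\mathcal L$ be the set of measures $\lambda$ on $(0,1]$ with $\int p\,\lambda(dp)\le1$. A population is identified with $\sum_i\delta_{p_i}\in\mathcal L$. Put
$$
\mu_j(\lambda,t)=\int\pi_j(tp)\,\lambda(dp),\qquad u_\lambda(s)=\int pe^{-sp}\,\lambda(dp).
$$
The function $u_\lambda$ is decreasing and log-convex, and $u_P(t)$ is the Poisson version of $E_P(D_t)$. Let $M_{j,t}$ be the number of species seen exactly $j$ times in the first $t$ draws. With $J=J_t=2\lceil3\log t\rceil$, define
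$$
\mathcal C_t=\{\lambda\in\mathcal L:\ |\mu_j(\lambda,t)^{1/2}-M_{j,t}^{1/2}|\le2(\log t)^{1/2}\ \ (j=1,\ldots,J)\}.
$$

Set $\tau_\pm=(1\pm3\varepsilon/4)\tau$. The *envelope design* acts as follows at sample size $t$.

(i) If $M_{1,t}/t\le\tau_+$, or if $\mathcal C_t$ is empty, it stops.

(ii) Otherwise it finds the smallest integer $s(t)>t$ at which $u_\lambda\{s(t)\}<\tau_-$ for some $\lambda\in\mathcal C_t$, and enlarges the sample to size $As(t)$.

*Remark* 1. The constraints defining $\mathcal C_t$ are linear in $\lambda$. For each $s$, minimizing $u_\lambda(s)$ is therefore a linear programme with $O(\log t)$ constraints. The design uses neither $a$ nor any bound on $N(P)$.

## 3. Determining the number of stages

The answer is governed by
$$
q=q(n,N,A)=\frac{\log(N/n)}{\log\{A(\log N)^2\}}.
$$

**Theorem 1.** *Assume (2). For all large $n$ the envelope design is $(\varepsilon,1/n,A)$-valid. If $N\ge n^{1+a}$, then for every population with $N(P)\le N$,*
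$$
E_P(R)\le\{1+o(1)\}q+2.
$$

By a Gibbs-type prior of index $\sigma\in(0,1)$ we mean a law on populations under which the probability of a partition of $t$ draws into blocks of sizes $n_1,\ldots,n_k$ has the form $V_{t,k}\prod_j(1-\sigma)_{n_j-1}$, where $(\cdot)_m$ is the rising factorial. This is the class used by Lijoi et al. (2007). It contains the two-parameter Poisson–Dirichlet processes with $\sigma>0$ and the normalized inverse Gaussian process.

**Theorem 2.** *Assume (2), and let $R$ be the number of stages of any $(\varepsilon,\delta,A)$-valid design.*

*(i) If $N\ge n^{1+a}$, then*
$$
\sup_{P:\,N(P)\le N}E_P(R)\ge\{1-2\delta-o(1)\}q-1.
$$

*(ii) Fix a Gibbs-type prior $\Pi$ of index $\sigma\in(0,1)$ and $\gamma\in(1-\sigma,1)$. Let $\tau=n^{-\gamma}$ and $N=n^{\gamma/(1-\sigma)}$. Then*
$$
\int E_P(R)\,\Pi(dP)\ge\{1-2\delta-o(1)\}q-1,
$$
*whereas the envelope design uses at most $\{1+o(1)\}q+1$ stages with probability tending to one under $\Pi$. Here the $o(1)$ terms may depend on $\Pi$ and $\gamma$.*

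**Corollary 1.** *Assume (2), $N\ge n^{1+a}$, $1/n\le\delta\to0$ and $\log A=o(\log N)$. Among $(\varepsilon,\delta,A)$-valid designs, the minimax expected number of stages over $\{P:N(P)\le N\}$ is asymptotic to $q$. For bounded $A$ it is asymptotic to $\log(N/n)/(2\log\log N)$.*

This follows at once from Theorems 1 and 2(i), because $q\to\infty$.

*Remark* 2. The two logarithms in $q$ have different origins. The first is the range over which $u_P$ can be estimated. Beyond that range the design needs only a lower bound on the curve, and log-convexity gives one in the form of a tangent line. The tangent is steep only where the curve falls quickly. Since the total fall is limited, at most stages the tangent gains nearly another factor $\log N$.

Some populations need far fewer stages than the worst case. The envelope design adapts to all of them.

**Theorem 3.** *Assume (2) and let $n$ be large. Let $R$ be the number of stages of the envelope design, and $R'$ that of any $(\varepsilon/2,\delta,A)$-valid design. Then, for every population $P$,*
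$$
E_P(R)\le39\,E_P(R')+C\left\{1+\frac{\log(1/\tau)}{(\log n)^{1/2}}\right\}.
$$

The competing design may be tailored to $P$, provided it stays valid for all populations. The last term is bounded when $\tau$ is fixed. The comparison is with a stricter tolerance, and we do not claim it for competitors with the same tolerance.

## 4. Illustrations

### 4·1. Gibbs-type populations

Under a Gibbs-type prior, the number $K_t$ of observed species satisfies $K_t\sim Zt^\sigma$ and $D_t\sim\sigma Zt^{\sigma-1}$ almost surely, for a random $Z\in(0,\infty)$ (Pitman, 2003; Gnedin et al., 2007). In the setting of Theorem 2(ii), a single stage of final size
$$
T=\lceil n\{\sigma K_n/(n\tau)\}^{1/(1-\sigma)}\rceil
$$
therefore gives $D_T/\tau\to1$. This is the plan of an investigator who trusts the prior.

Now take $\sigma=1/2$, $\tau=n^{-3/4}$, $A=1$ and $\delta\to0$. Any valid design needs on average $\{1-o(1)\}\log n/(4\log\log n)$ stages, even though the prior is correct. Thus, to first order, the populations generated by these priors are least favourable for planning without assumptions.

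### 4·2. Equally abundant species

Let $P$ be uniform on $k\ge n$ species, with $\tau$ fixed and $A=1$. Consider a stage at which the design does not stop and the conclusions of Lemma A1 hold. Since $\mu_2(P,t)\le t^2/(2k)$, every $\lambda\in\mathcal C_t$ satisfies
$$
-u_\lambda'(t)=2\mu_2(\lambda,t)/t^2\le2/k+64t^{-2}\log t,\qquad u_\lambda(t)\ge\tau .
$$
By convexity, $s(t)$ is at least a constant multiple of $\min(k,t^2/\log t)$. Hence $\log t_i$ grows geometrically until $t_i$ is of order $k$. After that, (A4) below shows that a bounded number of stages remain. The expected number of stages is $O\{1+\log(\log k/\log n)\}$, much smaller than the minimax value.

## Appendix

### Technical details

*Preliminaries.* We write $u=u_P$ and $\mu_j=\mu_j(P,t)$, and take $n$ large. For integers $t\ge n$,
$$
0\le u(t)-E_P(D_t)\le1/t,\qquad t\tau\ge t^a, \tag{A1}
$$
and $|u'(s)|\le1/s$ for all $s>0$. The first bound uses $e^{-tp}-(1-p)^t\le tp^2e^{-(t-1)p}/2$. Define
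$$
\mathcal N_t=\{\lambda\in\mathcal L:\ |\mu_j(\lambda,t)^{1/2}-\mu_j^{1/2}|\le4(\log t)^{1/2}\ \ (j=1,\ldots,J)\}.
$$
If $P\in\mathcal C_t$, then $\mathcal C_t\subset\mathcal N_t$.

Distances between laws are in total variation. The distance between two products of Poisson laws with means $m_j$ and $m_j^*$ is at most $\sum_j|m_j-m_j^*|$, and also at most $\{\sum_j(m_j^{1/2}-m_j^{*1/2})^2\}^{1/2}$.

We use the following result of Roos (1999, Theorem 1). Suppose that independent vectors equal the $j$th unit vector with probabilities $b_{ij}$ and vanish otherwise. Then their sum is within
$$
8{\cdot}8\sum_j\Big(\sum_ib_{ij}^2\Big)\Big/\Big(\sum_ib_{ij}\Big) \tag{A2}
$$
of the product of Poisson laws with the same means. By truncation, this extends to countable families with $\sum_{i,j}b_{ij}<\infty$.

**Lemma A1.** *For each integer $t\ge n$, with probability at least $1-t^{-3}$, we have $P\in\mathcal C_t$ and*
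$$
|D_t-u(t)|+|M_{1,t}/t-u(t)|\le t^{-a/3}\{u(t)+\tau\}.
$$

*Proof.* First let the sample size be Poisson with mean $t$, so that the species counts are independent. Each $M_{j,t}$ is a sum of independent indicators with mean $\mu_j$. The Chernoff bound gives $\mathrm{pr}(|M_{j,t}^{1/2}-\mu_j^{1/2}|>\xi)\le2e^{-\xi^2}$, and we take $\xi=2(\log t)^{1/2}$. Note that $\mu_1=tu(t)$.

Species with $p_i>10t^{-1}\log t$ are all observed, except with probability $t^{-9}$, and they contribute at most $t^{-10}$ to $u(t)$. The other species contribute to $D_t$ independent terms bounded by $10t^{-1}\log t$, with total variance at most $10u(t)t^{-1}\log t$. By Bernstein's inequality,
$$
|D_t-u(t)|\le C\{u(t)/t\}^{1/2}\log t+Ct^{-1}(\log t)^2
$$
except with probability $3t^{-4}$. By (A1), these bounds imply the stated inequality. Conditioning on the sample size being $t$ multiplies the failure probability by at most $et^{1/2}$. □

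**Lemma A2.** *Let $t\ge n$, $u(t)\ge\tau$, $\lambda\in\mathcal N_t$ and $v=u_\lambda$. With $r=a/4$ and $\kappa=a^2/(6\pi)$,*

*(i) $|v(s)-u(s)|\le t^{-a/12}u(s)$ for $t\le s\le(1+r)t$;*

*(ii) $|v(s)-u(s)|\le3u(t)\exp\{-\kappa(t/s)\log t\}$ for $s\ge t$.*

*Proof.* Let $G(\zeta)=v\{t(1+\zeta)\}-u\{t(1+\zeta)\}$, which is analytic for $\mathrm{Re}\,\zeta>-1$. For $\mathrm{Re}\,\zeta\ge0$, Taylor expansion of $e^{-\zeta tp}$ gives
$$
\Big|v\{t(1+\zeta)\}-t^{-1}\sum_{k<J}(-\zeta)^k(k+1)\mu_{k+1}(\lambda,t)\Big|\le|\zeta|^J\int p\,\pi_J(tp)\,\lambda(dp)\le|\zeta|^J,
$$
and the same holds for $u$. For $j\le J$ we have $|\mu_j(\lambda,t)-\mu_j|\le8(\mu_j\log t)^{1/2}+16\log t$. Also
$$
t^{-1}\sum_{k\ge0}r^k(k+1)\mu_{k+1}=u\{(1-r)t\}\le u(t)^{1-r}\le t^ru(t),
$$
by Jensen's inequality and $u(t)\ge1/t$. Hence, by the Cauchy–Schwarz inequality and $tu(t)\ge t^a$, for $\mathrm{Re}\,\zeta\ge0$ and $|\zeta|\le r$,
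$$
|G(\zeta)|\le C\{t^{r-1}u(t)\log t\}^{1/2}+Ct^{-1}\log t+2r^J\le t^{-a/3}u(t). \tag{A3}
$$
Jensen's inequality also gives $u\{(1+r)t\}\ge u(t)^{1+r}\ge t^{-r}u(t)$, and (i) follows.

On the half-plane $\mathrm{Re}\,\zeta\ge0$ we have $|G|\le u(t)+v(t)\le3u(t)$, and (A3) holds on the boundary segment $[-ir,ir]$. Seen from a real point $\zeta>0$, this segment has harmonic measure
$$
\beta=(2/\pi)\arctan(r/\zeta)\ge2r/\{\pi(1+\zeta)\}.
$$
The two-constants theorem (Ransford, 1995, §4.3) bounds $|G(\zeta)|$ by $\{t^{-a/3}u(t)\}^\beta\{3u(t)\}^{1-\beta}$. This proves (ii). □

*Proof of Theorem* 1. Let $t^*$ be the largest $t\ge n$ at which the conclusion of Lemma A1 fails, with $t^*=0$ if there is none. Then $\mathrm{pr}(t^*>0)\le1/n$ and $E(t^*)\le2/n$. If $t_i>t^*$ and $i<R$, the design has not stopped at $t_i$, so
$$
u(t_i)\ge(1+2\varepsilon/3)\tau .
$$
By (A1), such a $t_i$ is smaller than $N(P)$.

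*Validity.* Suppose that $t^*=0$. The design stops because $M_{1,T}/T\le\tau_+$, and Lemma A1 gives $D_T\le(1+\varepsilon)\tau$. If $R\ge1$, put $s=s(t_{R-1})=T/A$. Then $u(s-1)\ge\tau_-$: either $s-1=t_{R-1}$, or this follows from the minimality of $s$ and $P\in\mathcal C_{t_{R-1}}$. Thus $u(s)\ge\tau_--o(\tau)$, and $D_s\ge(1-\varepsilon)\tau$. This proves (1).

*Gain at one stage.* Let $I=\{i\le R-2:t_i>t^*\}$, so that $R\le t^*+1+|I|$. For $i\in I$ put
$$
s_i=s(t_i),\quad g_i=s_i/t_i,\quad \varphi_i=\log\{u(t_i)/\tau_-\},\quad \Delta_i=\varphi_i-\varphi_{i+1}\ge0 .
$$
Then $\varepsilon\le\varphi_{i+1}\le\varphi_i\le\log(2/\tau)$, and $\sum_{i\in I}\Delta_i\le\log(2/\tau)$.

Choose $\lambda\in\mathcal C_{t_i}\subset\mathcal N_{t_i}$ with $v(s_i)<\tau_-$, where $v=u_\lambda$. Since $s_i\le t_{i+1}$,
$$
u(s_i)-v(s_i)\ge(1-e^{-\varepsilon})u(s_i)\ge(1-e^{-\varepsilon})e^{-\Delta_i}u(t_i).
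$$
The two parts of Lemma A2 now give
$$
g_i>1+r,\qquad g_i\ge\frac{\kappa\log t_i}{\Delta_i+C}. \tag{A4}
$$

Let $\Lambda=\log N$ and $\ell=\kappa\log t_i/\{2(\Delta_i+2\log\Lambda)\}$, so that $g_i\ge2\ell$. Suppose that $\ell\ge1$. The points $\ell t_i$ and $2\ell t_i$ lie in $[t_i,s_i]$, where $u\ge e^{-\Delta_i}u(t_i)$. At both points Lemma A2(ii) gives $|v/u-1|\le3\Lambda^{-2}$, and hence $|\log v-\log u|\le1/\Lambda$. The convex function $\log v$ lies above the continuation of its chord through these points. Therefore
$$
0>\log\{v(s_i)/\tau_-\}\ge\varphi_{i+1}-1/\Lambda-(g_i/\ell)(\Delta_i+2/\Lambda),
$$
and so
$$
g_i\ge\frac{\ell\,\varphi_{i+1}}{2(\Delta_i+2/\Lambda)}. \tag{A5}
$$

*Counting.* Fix $\eta\in(0,1/4)$. Call $i\in I$ ordinary if
$$
\log t_i\ge\Lambda^{1-\eta},\qquad\Delta_i\le\Lambda^\eta,\qquad\Delta_i\le\Lambda^{\eta-1}\varphi_{i+1}.
$$
For ordinary $i$ we have $\ell\ge c\Lambda^{1-2\eta}\ge1$, and (A5) gives $g_i\ge c\Lambda^{2-3\eta}\ge\Lambda^{2-4\eta}$.

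The first condition fails at most $C\Lambda^{1-\eta}$ times, because $g_i>1+r$. The second fails at most $2\Lambda^{1-\eta}$ times, because $\sum\Delta_i\le2\Lambda$. When the third fails, $\varphi_i/\varphi_{i+1}>1+\Lambda^{\eta-1}$. The product of all the ratios $\varphi_i/\varphi_{i+1}$ is at most $2\Lambda/\varepsilon$, so this happens at most $C\Lambda^{1-\eta}\log\Lambda$ times.

Finally $\prod_{i\in I}Ag_i\le N/n$, whence
$$
|I|\le\frac{\log(N/n)}{\log(A\Lambda^{2-4\eta})}+C\Lambda^{1-\eta}\log\Lambda .
$$
If $\log A\le\eta^{-1}\log\Lambda$, then $q\ge c\eta\Lambda/\log\Lambda$, and this bound is at most $\{(1-2\eta)^{-1}+o(1)\}q$. Otherwise $|I|\le\log(N/n)/\log A\le(1+2\eta)q$. As $\eta$ is arbitrary,
$$
R\le t^*+1+\{1+o(1)\}q, \tag{A6}
$$
and the theorem follows on taking expectations. □

Both lower bounds exhibit disjoint intervals, each of which must usually contain one of the sample sizes.

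**Lemma A3.** *Fix $0<\varepsilon_1<\varepsilon_2<1$ and let $n\le x\le y$ be integers. Let $\Pi$ and $\Pi^*$ be priors on populations such that*

*(i) the laws of the partition of the first $x$ draws under $\Pi$ and $\Pi^*$ are at distance $o(1)$;*

*(ii) $\Pi\{u_P(Ay)\ge(1+\varepsilon_2)\tau\}=1-o(1)$ and $\Pi^*\{u_P(y)\le(1-\varepsilon_2)\tau\}=1-o(1)$.*

*Then, under $\Pi$, an $(\varepsilon_1,\delta,A)$-valid design has a sample size in $(x,Ay]$ with probability at least $1-2\delta-o(1)$.*

*Proof.* If no sample size lies in the interval, then either $T\le x$, or $t_i\le x$ and $t_{i+1}>Ay$ for some $i$. Call the latter event $B$.

By Lemma A1, $D_{Ay}>(1+\varepsilon_1)\tau$ with probability $1-o(1)$ under $\Pi$. On this event $T\le x$ violates (1), so $T\le x$ has probability at most $\delta+o(1)$.

Similarly, $D_y<(1-\varepsilon_1)\tau$ with probability $1-o(1)$ under $\Pi^*$. On this event $B$ violates (1), so $B$ has probability at most $\delta+o(1)$ under $\Pi^*$. But $B$ is determined by the auxiliary randomization and the partition of the first $x$ draws. By (i), the same bound holds under $\Pi$. □

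*Weight systems.* A weight system is a random family of positive weights $w_i$ with finite sum $W$. It defines the random population $(w_i/W)$, chosen arbitrarily if $W=0$. Let species $i$ arrive at rate $w_i$. The profile at time $t$ lists, for $j\ge1$, the number of species with $j$ arrivals by that time.

Given the weights, successive arrivals are independent draws from the population. Given the profile, their partition is uniform among those with that profile. Consequently, condition (i) of Lemma A3 holds if
$$
\text{the two profiles at time } t \text{ are at distance } o(1),\quad\text{and}\quad \mathrm{pr}(tW\ge2x)=1-o(1)\text{ for one system}. \tag{A7}
$$
Indeed, both systems then have at least $x$ arrivals by time $t$ with probability $1-o(1)$.

*Proof of Theorem* 2. In part (ii), take $a$ so small that $\gamma\le1-a$ and $N\ge n^{1+a}$. Put $\Lambda=\log N$, $\omega=\log\Lambda$ and $L=\lceil4\Lambda\rceil$. For $n\Lambda^2\le t\le N/\Lambda^3$, let
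$$
z=L/(4t),\quad h=t\Lambda^2\omega^2,\quad x=\lfloor t/(2\omega)\rfloor,\quad y=\lceil\omega h\rceil .
$$
Then $4/N\le z\le1/n$. All estimates below are uniform in $t$.

*Step* 1: *an indistinguishable population.* Consider a weight system made of two independent parts. The first is a Poisson process on $(0,z]$ with intensity $\nu(dw)/w$, where $\nu$ has infinite support and mass $|\nu|\le1$. The second is a family of weights that all exceed $z$ with probability $1-o(1)$. Assume also that $2/\omega\le W\le\omega/2$ with probability $1-o(1)$.

Let $\nu^*$ be the $L$-point Gauss quadrature of $\nu$ (Szegő, 1975, §3.4). This is a positive measure, carried by the zeros in $(0,z)$ of the $L$th orthogonal polynomial, whose moments of orders $0,\ldots,2L-1$ equal those of $\nu$. Form a second system by replacing $\nu$ with $\nu^*$.

The Poisson part contributes to the profile independent Poisson counts with means
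$$
m_j=\int\pi_j(tw)\frac{\nu(dw)}w=t\sum_{l\ge0}\frac{(-1)^l}{j!\,l!}\int(tw)^{j-1+l}\,\nu(dw).
$$
Since $\sum_{j-1+l=k}(j!\,l!)^{-1}\le2^k/k!$,
$$
\sum_j|m_j-m_j^*|\le2t\sum_{k\ge2L}\frac{(L/2)^k}{k!}\le2N\sum_{k\ge2L}(e/4)^k=o(1).
$$
Thus (A7) holds.

Let $w_{\min}$ be the smallest node, and suppose that for some constant $c>0$
$$
|\nu|\exp(-hw_{\min})\le3\tau e^{-c\omega^2}. \tag{A8}
$$
The difference between the two total weights has mean zero and variance at most $2z$. So the new total $W^*$ lies in $[1/\omega,\omega]$ with probability $1-o(1)$. On that event the new population $P^*$ satisfies
$$
u_{P^*}(y)\le\omega\sum_iw_i^*e^{-hw_i^*}.
$$
The weights above $z$ contribute at most $\omega e^{-hz}\le\omega e^{-\Lambda^3}$ to this sum. The expected contribution of the nodes is bounded by (A8). By Markov's inequality, $u_{P^*}(y)\le\tau/4$ with probability $1-o(1)$.

*Step* 2: *the prior for part (i).* Let
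$$
\nu_0(dw)=2\tau\,\delta_{2/N}(dw)+\frac{\tau}{\Lambda}\,\mathbb I(2/N\le w\le1/n)\,\frac{dw}w ,
$$
which has mass at most $3\tau$. Take a Poisson process with intensity $\nu_0(dw)/w$, together with one weight $1-|\nu_0|\ge1/4$.

The sum of the Poisson weights has variance at most $3\tau/n=o(\tau^2)$, so $W\to1$ in probability. All weights are at least $2/N$, and those equal to $2/N$ total $2\tau\{1+o_p(1)\}$. Hence, with probability $1-o(1)$,
$$
u_P(N)<\tau,\qquad u_P(N/\Lambda)\ge7\tau/4 . \tag{A9}
$$
The first inequality implies $N(P)\le N$.

Let $\nu$ be the restriction of $\nu_0$ to $(0,z]$. It is carried by the interval $H=[2/N,z]$, whose length $|H|$ is at least $z/2$. Expansion in Legendre polynomials shows that $\sup_HQ^2\le L^2|H|^{-1}\int_HQ^2\,dw$ for every polynomial $Q$ of degree less than $L$. Therefore
$$
\int wQ^2\,d\nu\ge\frac\tau\Lambda\int_HQ^2\,dw\ge\frac{z}{6\Lambda L^2}\int Q^2\,d\nu .
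$$
Take $Q$ of degree $L-1$, vanishing at every node except $w_{\min}$. The quadrature is exact for both integrals, so $w_{\min}\ge z/(6\Lambda L^2)\ge c/(t\Lambda^2)$. This gives (A8).

*Step* 3: *Gibbs-type priors.* Constants may now depend on $\sigma$ and $\gamma$. Let $\Xi$ be a Poisson process with intensity $w^{-1-\sigma}dw$, and let $f$ be the density of its sum. By Gnedin & Pitman (2005, Theorem 12), $\Pi$ is generated by $\Xi$ conditioned on its sum being $W$, where $W$ has some law $F$ on $(0,\infty)$.

Remove the largest weight, and let $S$ be the sum of the remaining configuration $\xi$. By the Palm formula (Perman, 1993), the pair $(W,\xi)$ has density
$$
\psi(W,\xi)=(W-S)^{-1-\sigma}\,\mathbb I(W-S>\max\xi)/f(W)
$$
with respect to the product of $F$ and the law of $\Xi$. The largest weight is $W-S$.

By absolute continuity, the number of weights above $w$ is almost surely asymptotic to $w^{-\sigma}/\sigma$ as $w\to0$. Hence $s^{1-\sigma}u_P(s)$ has a limit in $(0,\infty)$ as $s\to\infty$. As $\tau=N^{\sigma-1}$, with probability $1-o(1)$,
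$$
u_P(N\Lambda)<\tau,\qquad u_P(N/\Lambda)\ge7\tau/4 . \tag{A10}
$$
The first inequality and (A6), applied with $N\Lambda$ in place of $N$, prove the assertion about the envelope design.

To apply Step 1, we modify the system twice. First, in the expression $W-S$ for the largest weight, replace the sum of the points of $\xi$ below $z$ by $z^{1-\sigma}/(1-\sigma)$, and take the absolute value. Under the law of $\Xi$ that sum has this mean and has variance $O(z^{2-\sigma})$. By absolute continuity, the largest weight changes by $O_p(z^{1-\sigma/2})$. The conditional law of its Poisson count at time $t$ therefore changes by $O_p(t^{1/2}z^{1-\sigma/2})=o_p(1)$.

Secondly, replace $\psi$ by its conditional expectation given $W$ and the points above $z$. By martingale convergence, this changes the law by $o(1)$, since $z\le1/n$.

The resulting system has a profile at time $t$ within $o(1)$ of the original one. It has the form required in Step 1, with $\nu(dw)=w^{-\sigma}dw$ on $(0,z]$. The $L$th orthogonal polynomial of $\nu$ is the Jacobi polynomial
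$$
{}_2F_1(-L,\,L+1-\sigma;\,1-\sigma;\,w/z).
$$
Its linear coefficient shows that the reciprocals of its zeros sum to $L(L+1-\sigma)/\{(1-\sigma)z\}$. Hence $w_{\min}\ge c/(t\Lambda)$, and (A8) follows because $\tau\ge e^{-\Lambda}$. By the triangle inequality, (A7) holds for the original system and the system built from $\nu^*$.

*Step* 4: *counting.* In both cases, Step 1 together with (A9) or (A10) verifies the hypotheses of Lemma A3, with $\varepsilon_1=\varepsilon$ and $\varepsilon_2=3/4$, whenever $Ay\le N/\Lambda$.

Let $\rho=5A\Lambda^2\omega^4$, and take $t=n\Lambda^2\rho^k$ for those $k=0,1,\ldots$ with $t\rho\le N/\Lambda$. The intervals $(x,Ay]$ are disjoint and end before $N/\Lambda$. Their number is at least
$$
\left\lfloor\frac{\log\{N/(n\Lambda^3)\}}{\log\rho}\right\rfloor\ge\{1-o(1)\}q-1 .
$$
Each contains a sample size with probability at least $1-2\delta-o(1)$. In part (i) this remains true after intersecting with the event $N(P)\le N$, by (A9). Summing over the intervals proves both lower bounds. □

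For Theorem 3 the true population is fixed, so it cannot be given a Poisson structure. The next lemma exchanges only its rare species.

**Lemma A4.** *Let $t\ge n$, $h\ge t$, and $\lambda\in\mathcal N_t$ with $u_\lambda(h)<\tau_-$. There is a random population $P^*$ such that the partitions of the first $\lfloor t/(\log t)^5\rfloor$ draws from $P$ and from $P^*$ are at distance $o(1)$, and $u_{P^*}(2h)\le(1-2\varepsilon/3)\tau$ with probability $1-o(1)$.*

*Proof.* Let $K=J/2$, $b=8K$ and $\alpha=(\log t)^{-4}$. Put
$$
\chi_0(\xi)=\sum_{l=0}^K\pi_l\{(1-\alpha)\xi\},\qquad\chi(\xi)=\chi_0(\xi)\,\mathbb I(\xi\le b).
$$
Mark each species of $P$ independently, with probability $\chi(tp_i)$. Delete the marked weights, and add an independent Poisson process with intensity $\chi(tp)\lambda(dp)$. This defines a weight system with total $W^*$ and population $P^*$.

We compare the profiles at time $\alpha t$. Given the marks, the unmarked species contribute in the same way to both. The added weights contribute independent Poisson counts with means
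$$
m_j^*=\int\chi(tp)\pi_j(\alpha tp)\,\lambda(dp).
$$
Let $m_j$ be the same integral with $P$ in place of $\lambda$, and let $\tilde m_j$ be the sum of $\pi_j(\alpha tp_i)$ over the marked species. Then $E(\tilde m_j)=m_j$.

For a marked species, $\pi_j(\alpha tp_i)\le(\alpha b)^j/j!$. By (A2), given the marks, the contribution of the marked species is within $8{\cdot}8(e^{\alpha b}-1)=o(1)$ of independent Poisson counts with means $\tilde m_j$. Moreover,
$$
E\sum_j(\tilde m_j^{1/2}-m_j^{1/2})^2\le\sum_j\frac{\mathrm{var}(\tilde m_j)}{m_j}\le e^{\alpha b}-1=o(1).
$$

It remains to compare $m_j$ with $m_j^*$. Replace $\chi$ by $\chi_0$ for $j\le K$, and replace the means by zero for $j>K$. For either measure this changes the means by a total of at most
$$
t\,2^Ke^{-2K}+t(\alpha b)^K=o(1).
$$
Here we used $\int tp\,\lambda(dp)\le t$, the bound $\chi_0(\xi)\le2^Ke^{-2K}$ for $\xi>b$, and the bound $\sum_{j>K}\pi_j(\alpha\xi)\le(\alpha\xi)^{K+1}$. The modified means are
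$$
\sum_{k=j}^{j+K}\binom kj\alpha^j(1-\alpha)^{k-j}\mu_k(\lambda,t)\qquad(j=1,\ldots,K),
$$
and likewise for $P$. By Minkowski's inequality, the sum of the squared differences of their square roots is at most
$$
\sum_{k=1}^J\{1-(1-\alpha)^k\}\{\mu_k(\lambda,t)^{1/2}-\mu_k^{1/2}\}^2\le16\alpha J^2\log t=o(1).
$$
So the profiles are at distance $o(1)$, and (A7), at time $\alpha t$, gives the first assertion.

The total number of arrivals is Poisson with mean $\alpha t$ in one system, and conditionally Poisson with mean $\alpha tW^*$ in the other. Since these laws are at distance $o(1)$ and $\alpha t\to\infty$, we have $W^*\to1$ in probability. When $W^*\le2$,
$$
u_{P^*}(2h)\le\frac1{W^*}\sum_iw_i^*e^{-hw_i^*}.
$$
Because $1-\chi_0(\xi)\le2^{-K}e^\xi$, the expected contribution of the unmarked species to this sum is at most
$$
\sup_\xi\{1-\chi(\xi)\}e^{-\xi}\le2^{-K}=o(\tau).
$$
The contribution of the added weights has mean at most $u_\lambda(h)<\tau_-$ and variance at most $u_\lambda(h)/h=o(\tau^2)$. Hence $u_{P^*}(2h)\le\tau_-+o_p(\tau)$. □

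*Proof of Theorem* 3. Fix $P$. For integers $t\ge n$, let $x(t)=\lfloor t/(\log t)^5\rfloor$. Let $h(t)$ be the smallest integer $s>t$ with $u_\lambda(s)<\tau_-$ for some $\lambda\in\mathcal N_t$. Call the interval $(x(t),2Ah(t)]$ admissible if
$$
x(t)\ge n,\qquad u\{2Ah(t)\}\ge(1+2\varepsilon/3)\tau .
$$
Let $k(P)$ be the largest number of disjoint admissible intervals. This number is not random.

Apply Lemma A3 with $\Pi$ concentrated at $P$, with $\Pi^*$ from Lemma A4, and with $y=2h(t)$, $\varepsilon_1=\varepsilon/2$ and $\varepsilon_2=2\varepsilon/3$. The competing design has a sample size in any given admissible interval with probability at least $1-2\delta-o(1)\ge1/3$. Hence
$$
k(P)\le3E_P(R').
$$

Now consider the envelope design, with the notation of the proof of Theorem 1. Call $i\in I$ fast if $g_i\ge(\log t_i)^{1/2}$. By (A4), every other $i\in I$ has $\Delta_i\ge c(\log n)^{1/2}$. There are therefore at most $C\log(1/\tau)/(\log n)^{1/2}$ indices that are not fast.

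List the fast indices as $i_1<\cdots<i_F$, and select $i_{13l}$ for $l=1,\ldots,\lfloor F/13\rfloor-1$. For a selected $i$ we have $h(t_i)\le s_i$, because $\mathcal C_{t_i}\subset\mathcal N_{t_i}$. So the interval associated with $t_i$ lies in $(x(t_i),2t_{i+1}]$.

Twelve fast stages separate consecutive selected indices $i<i'$. Thus $t_{i'}\ge t_{i+1}(\log t_{i+1})^6$, which gives $x(t_{i'})\ge2t_{i+1}$. The selected intervals are therefore disjoint.

Twelve fast stages also precede the first selected index, so all the intervals begin at or after $n$. A fast stage follows the last selected index, so they all end at or before $t_{R-1}$, where $u\ge(1+2\varepsilon/3)\tau$. The intervals are thus admissible, and $k(P)\ge F/13-2$. It follows that
$$
R\le t^*+27+13\,k(P)+C\log(1/\tau)/(\log n)^{1/2}.
$$
Taking expectations completes the proof. □
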